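# Coverage Corrected Behavior Cloning for Reinforcement Learning with Imbalanced Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequence policies are often trained on imbalanced datasets, in which an unmarked fraction $p$ of the episodes comes from an expert. Guarantees for such data usually assume that the correction weights, a value function or the behavior policy can be represented. In this paper, we assume only that the expert lies in a policy class $\Pi$, and we determine what can be learned. From $n$ reward-free episodes, we learn a policy against which the expert's trajectory likelihood ratio has truncated mean at most about $1/p$, whatever the other episodes, the dynamics and the horizon. Deploying this policy once, for $m$ episodes, recovers the expert's return up to $\log|\Pi|/(pn)+2\sqrt{\log|\Pi|/(pm)}$. For $p\le1/3$, this is minimax optimal up to logarithms. We then find the exact minimax value of every moment $\kappa\ge1$ of the ratio. For a deterministic expert and $p\le1/2$, it equals $(1-p_\kappa)/(p-p_\kappa)$ when $p>p_\kappa=(2^{\kappa-1}-1)/(2^\kappa-1)$, and it is infinite otherwise. Truncated sampling at temperature $\kappa$ attains this value. For a stochastic expert, no moment beyond the first can be bounded. With known dynamics, the heavy tail disappears.

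## 1 Introduction

Offline reinforcement learning (RL) builds a policy from logged episodes. Sequence models such as the Decision Transformer [1] do so by predicting each logged action from the preceding history, and the result often serves as a starting point for fine-tuning. The logs are frequently *imbalanced*: a few good episodes are mixed with many poor ones [2, 3, 4]. In the benchmarks of Chen et al. [2], the expert supplies as little as 3% of the data.

The usual remedy is distribution correction. The Distribution Corrected Decision Transformer (DCDT) [2] reweights its critic and its cloning loss by a density ratio. Its performance guarantee takes the optimal ratio as given, and its estimation guarantee assumes that the ratio and a dual value function lie in known classes. Such assumptions are standard [5, 6]. However, the denominator of the ratio is the data distribution, so these assumptions constrain the suboptimal majority, about which least is known. Imitation learning theory needs only a policy class [7, 8, 9], but its bounds require that class to fit or cover most of the data.

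In this paper, we ask how much of the expert can be recovered when the class is only required to contain the expert. We measure a learned policy by the ratio $w$ between the probabilities that the expert and that policy assign to an expert trajectory. The behavior policy has $w\le1/p$, but it cannot be learned in general. We replace it by a learnable policy, through a framework we call Coverage Corrected Behavior Cloning (CCBC), and determine exactly what is lost. There are three contributions.

- **Recovering the expert at the optimal rate.** CCBC bounds the truncated mean of $w$ by about $1/p$, even if the other episodes are fabricated. One deployment then gives a policy within $\epsilon$ of the expert, using $O(\log|\Pi|/(p\epsilon))$ logged episodes and $O(\log|\Pi|/(p\epsilon^2))$ deployed ones. Neither count depends on the horizon or on the numbers of states and actions. Both are optimal up to logarithms, and the deployment cannot be omitted.
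- **The exact limit of offline coverage.** We compute the minimax value of $\mathbb E[w^\kappa]$ for every $p$ and every $\kappa\ge1$, for deterministic and for stochastic experts. For a deterministic expert with $p<1/2$, the best achievable tail of $w$ is a power law with exponent $\log_2\frac{2-2p}{1-2p}$.
- **The source of the loss.** With known transitions, as in text generation, CCBC matches the bound $w\le1/p$ up to vanishing error. The power law is therefore the price of unknown dynamics.

## 2 Preliminary

### 2.1 Sequence Policies

We consider an episodic Markov decision process (MDP) with horizon $H$ and finite but arbitrarily large state and action sets. A trajectory is $\tau=(s_1,a_1,\dots,s_H,a_H)$, and $h_t=(s_1,a_1,\dots,s_t)$ is its history at step $t$. A policy may depend on the whole history. We write
$$\pi(\tau)=\prod_{t=1}^H\pi(a_t\mid h_t).$$
The trajectory law $P^\pi(\tau)$ is $\pi(\tau)$ times a factor that depends only on the environment. Ratios of trajectory laws can therefore be computed without the dynamics.

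Each episode has a return $R\in[0,1]$, whose law given $\tau$ does not depend on the policy. Let $J(\pi)=\mathbb E^\pi[R]$.

The learner has a finite class $\Pi$ with $|\Pi|\ge2$. For a distribution $\rho$ on $\Pi$, the mixture $\pi_\rho$ draws one member and follows it for the whole episode. Thus $\pi_\rho(\tau)=\sum_\pi\rho(\pi)\pi(\tau)$.

### 2.2 Imbalanced Datasets

The dataset consists of independent trajectories $\tau_1,\dots,\tau_n$ from an unknown law $P^U$.

**Assumption 2.1** (Hidden expert). There are $\pi^E\in\Pi$ and a distribution $Q$ such that $P^U=pP^E+(1-p)Q$, where $P^E=P^{\pi^E}$ and $0<p<1$.

**Assumption 2.2** (Shared environment). $Q=P^\beta$ for some policy $\beta$, which need not belong to any known class.

Section 3.1 does not use Assumption 2.2. For a learned policy $\hat\pi$, define
$$w_\pi(\tau)=\pi(\tau)/\hat\pi(\tau),\qquad w=w_{\pi^E},$$
with $0/0=0$. The tail of $w$ under $P^E$ is the coverage profile of [9], taken here with respect to the hidden expert. We write $\mathbb E^E$ for expectation over a fresh expert trajectory, and $\mathbb E$ for expectation over the data and the learner.

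The *minimax coverage moment* is
$$\mathfrak M_\kappa(p)=\sup_N\ \limsup_{n\to\infty}\ \inf_{\text{learner}}\ \sup_{|\Pi|\le N}\ \mathbb E\,\mathbb E^E[w^\kappa].\tag{1}$$
The inner supremum ranges over all MDPs, classes and datasets satisfying both assumptions. The learner sees $\Pi$, $p$ and the data. So (1) is the best value attainable with a sample size that does not depend on the size of the MDP. We write $\mathfrak M^{\rm det}_\kappa(p)$ when $\Pi$ is restricted to deterministic policies.

## 3 Methodology

CCBC is developed in three stages. **(1) First-moment correction** (Section 3.1). We bound the mean of $w$ and use the learned policy to recover the expert's return. **(2) Optimal higher moments** (Section 3.2). For deterministic experts, a tempered policy gives the lightest possible tail. **(3) Known dynamics** (Section 3.3). We remove the tail altogether. Proofs are in Appendix D.

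### 3.1 Coverage Corrected Learning

Maximum likelihood over $\Pi$ can discard the expert, because the expert explains most of the data badly. We instead credit each candidate for the trajectories it explains, in inverse proportion to how well the current mixture explains them. Fix $B>0$, let $\rho_1$ be uniform, and update
$$\rho_{i+1}(\pi)\propto\rho_i(\pi)\left(1+\frac{\pi(\tau_i)}{B\,\pi_{\rho_i}(\tau_i)}\right).\tag{2}$$
The output is $\hat\pi=\pi_{\bar\rho}$, where $\bar\rho=\frac1n\sum_{i=1}^n\rho_i$. Update (2) is the Soft-Bayes rule of [10], used here for a different purpose.

**Theorem 3.1** (Coverage of a hidden expert). *For every $P^U$ and every $\pi\in\Pi$,*
$$\mathbb E\,\mathbb E_{\tau\sim P^U}\log\left(1+\frac{w_\pi(\tau)}B\right)\le\frac1B+\frac{\log|\Pi|}n.\tag{3}$$
*Under Assumption 2.1, for $W\ge1$ and $B=\sqrt{Wn/\log|\Pi|}$,*
$$\mathbb E\,\mathbb E^E\min\{w,W\}\le\frac1p\left(1+\sqrt{\frac{W\log|\Pi|}{n}}\right)^2.$$

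The correction weights against the behavior policy are unknown, but those against $\hat\pi$ are known exactly. We therefore run $\hat\pi$ for $m$ episodes $(\tau'_j,R_j)$ and select a policy by logarithmically smoothed importance weighting [11]:
$$\tilde\pi\in\arg\max_{\pi\in\Pi}\hat J(\pi),\qquad \hat J(\pi)=\frac Bm\sum_{j=1}^m\log\left(1+\frac{w_\pi(\tau'_j)R_j}B\right).\tag{4}$$
Let $\Delta_p(\pi)=\sum_\tau\big(P^\pi(\tau)-P^U(\tau)/p\big)_+$ be the mass of $\pi$ that the data fail to cover at level $1/p$.

**Theorem 3.2** (Recovery with one deployment). *Use $B=\sqrt{m/(p\log|\Pi|)}$ in (2) and (4). For every $P^U$ and every $\pi\in\Pi$,*
$$J(\pi)-\mathbb EJ(\tilde\pi)\le\Delta_p(\pi)+\frac{\log|\Pi|}{pn}+2\sqrt{\frac{\log|\Pi|}{pm}}.$$
*Under Assumption 2.1, $\Delta_p(\pi^E)=0$.*

The inequality itself has no realizability assumption. Without the logs, finding a single rewarded leaf in a binary tree already takes order $\min\{|\Pi|,2^H\}$ episodes. Appendix C gives a version built from weighted cloning calls, and an extension to infinite classes.

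*Remark* 3.3. Long context is essential for coverage. Take one state per step and two equally frequent demonstrators, who choose 0 and 1 respectively at each of $d$ decisions. Separate the decisions by more forced steps than the model's context length. The model then chooses independently, so the product of the probabilities it gives to the two demonstrations is at most $4^{-d}$. One of them has $w\ge2^d$, whereas the mixture has $w=2$.

### 3.2 Recover optimal coverage

A bound on the mean gives only the tail $1/(pW)$. To improve it, we use a property of deterministic experts under Assumption 2.2: no policy reaches an expert history more often than the expert does. This lets us charge each candidate for the coverage it requests.

Let $\Pi$ be deterministic. Fix $\kappa\ge1$ and $W\ge1$, and put
$$B=W^\kappa,\qquad p_\kappa=\frac{2^{\kappa-1}-1}{2^\kappa-1}.$$

**Tempered policy.** Fix $\rho$ with full support. A candidate is *consistent* with a history $h$ if it would have taken every action in $h$. Let $\rho(h)$ be the mass of the consistent candidates. When $\rho(h)>0$, let $q(a\mid h)$ be the fraction of this mass that chooses $a$, and let $q_1\ge q_2\ge\cdots$ be the positive fractions.

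Each such history carries a number $z(h)\in[1,B]$, starting from $z(h_1)=1$. For actions with $q(a\mid h)>0$, define
$$c(h)=\max_k\min\left\{k^{\kappa-1},\frac{Bq_k}{z(h)}\right\},\qquad z(h,a)=\min\left\{B,\frac{z(h)c(h)}{q(a\mid h)}\right\}.\tag{5}$$
Every history that follows $(h,a)$ by one transition carries the number $z(h,a)$.

Call $a$ *kept* if $z(h,a)<B$. The policy $\pi_{\rho,\kappa}$ samples among the kept actions with probability proportional to $q(a\mid h)^{1/\kappa}$. It acts arbitrarily if no action is kept or if $\rho(h)=0$. This is top-$k$ sampling at temperature $\kappa$, with an adaptive cutoff.

**Update.** Given $\pi$ and $\tau$, let $h_\sigma$ be the last history in $\tau$ with which $\pi$ is consistent. Set $Z_\pi(\tau)=z(h_\sigma,\pi(h_\sigma))$. The gain and the cost of $\pi$ are
$$G_\pi(\tau)=\pi(\tau)Z_\pi(\tau),\qquad C_\pi(\tau)=1+p_\kappa\big(Z_\pi(\tau)-1\big).\tag{6}$$
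Fix $\eta\in(0,1/2]$ and let $\rho_1$ be uniform. Computing (6) from $\rho_i$, update
$$\rho_{i+1}(\pi)\propto\rho_i(\pi)\left(1+\frac\eta B\big(G_\pi(\tau_i)-C_\pi(\tau_i)\big)\right).\tag{7}$$
The output is $\hat\pi=\pi_{\rho_I,\kappa}$, with $I$ uniform on $\{1,\dots,n\}$. The procedure does not use $p$.

**Theorem 3.4** (Higher moments). *Let $\Pi$ be deterministic, and suppose Assumptions 2.1 and 2.2 hold. Whenever the denominator is positive,*
$$\mathbb E\,\mathbb E^E\big[\min\{w,W\}^\kappa\big]\le\frac{(1+\eta)(1-p_\kappa)+W^\kappa\log|\Pi|/(\eta n)}{(1-\eta)p-(1+\eta)p_\kappa}.$$

As $n\to\infty$ and then $\eta\to0$, the bound tends to $(1-p_\kappa)/(p-p_\kappa)$. Section 4 shows that this constant is exact for $p\le1/2$.

### 3.3 Known Dynamics

If the transitions are known, the learner can compute the trajectory law of its own policy. A different gain and cost in (7) then give a nearly uniform bound, also for stochastic experts.

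**Theorem 3.5.** *Suppose Assumptions 2.1 and 2.2 hold and the transition kernel is known. The initial distribution may be unknown. For $\eta\in(0,1/2]$, let $p'=p(1-\eta)/(1+\eta)$. There is a learner with*
$$\mathbb E\sum_\tau\big(p'P^E(\tau)-P^{\hat\pi}(\tau)\big)_+\le\frac{\log|\Pi|}{\eta n}.$$
*Consequently, for $W>1/p'$,*
$$\mathbb E\,P^E(w\ge W)\le\frac{\log|\Pi|}{\eta n\,(p'-1/W)}.$$

## 4 Lower Bounds

### 4.1 Main Results

**Theorem 4.1** (Exact minimax coverage). *For every $\kappa\ge1$ and $p\in(0,1)$,*
$$\mathfrak M^{\rm det}_\kappa(p)=\begin{cases}1,&p>1/2,\\[2pt] \dfrac{1-p_\kappa}{p-p_\kappa},&p_\kappa<p\le1/2,\\[6pt] \infty,&p\le p_\kappa,\end{cases}\qquad\qquad \mathfrak M_\kappa(p)=\begin{cases}1/p,&\kappa=1,\\ \infty,&\kappa>1.\end{cases}$$
*The lower bounds hold with Markov $\pi^E$ and $\beta$. In the deterministic case, two actions suffice.*

The critical moment determines both the tail of $w$ and the return that the learned policy earns without fine-tuning.

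**Corollary 4.2.** *Fix $p<1/2$. Let $\kappa^*=\log_2\frac{2-2p}{1-2p}$ for deterministic classes, and $\kappa^*=1$ for general classes. With reward-free logs and in the large-sample sense of (1):*

1. *The best guarantee on $\mathbb EP^E(w\ge W)$ is $W^{-\kappa^*+o(1)}$ as $W\to\infty$.*
2. *If $J(\pi^E)=J$, the best guarantee on $\mathbb EJ(\hat\pi)$ is $J^{1+1/\kappa^*+o(1)}$ as $J\to0$.*

By comparison, the behavior policy earns at least $pJ$, and Theorem 3.5 approaches this value.

**Illustrative example.** Let $p=1/3$, so that the behavior policy has $w\le3$. In the instance of Appendix D.5, both actions appear equally often at every decision and lead to the same visible outcomes. The logs reveal nothing about which one the expert takes. The expert faces $j$ decisions with probability $3\cdot4^{-j}$, and uniform guessing gives $w=2^j$. The mean of $w$ is 3, but its second moment diverges as the horizon grows. This matches $p_2=1/3$.

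### 4.2 Necessity of Both Data Sources

**Theorem 4.3.** *Let $p\le1/3$, $d,n\ge1$ and $m\ge0$. Consider any learner that sees $n$ logged episodes with their returns, runs $m$ adaptively chosen episodes, and outputs an arbitrary policy $\tilde\pi$. There are instances satisfying both assumptions, with $H=1$ and deterministic $\Pi$, such that:*

1. *$|\Pi|=\lfloor1/p\rfloor^d$ and $J(\pi^E)-\mathbb EJ(\tilde\pi)\ge\frac1{50}\min\{1,\sqrt{d\lfloor1/p\rfloor/m}\}$.*
2. *$|\Pi|=(2m+2)^d$ and $J(\pi^E)-\mathbb EJ(\tilde\pi)\ge\frac18\min\{1,d/(pn)\}$.*

Theorem 3.2 is thus optimal up to logarithms once $|\Pi|\ge\max\{1/p,2m+2\}$. At $m=0$, the loss is constant for every $n$. Under policy realizability alone, no offline estimate of the correction weights can guarantee the expert's return.

## 5 Conclusion

We studied imbalanced datasets under the assumption that only the expert can be represented. The first moment of the expert's likelihood ratio can always be held at $1/p$, and this is enough to recover the expert at a near-optimal rate with one deployment. The higher moments have an exact minimax value, which depends on whether the expert is deterministic. With known dynamics, the coverage guarantee of the behavior policy can be matched in full.

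## A Limitation and Future Work

The results are statistical. The optimal procedures enumerate $\Pi$, and the oracle-based version in Appendix C needs more logged data. Coverage is measured on whole trajectories. This matches datasets formed by mixing expert and non-expert episodes, but it does not describe stitching when good behavior appears only in fragments. Logarithmic gaps remain between Theorems 3.2 and 4.3. We also leave open the exact coverage achievable with reward-free rollouts, which lies between Theorems 3.5 and 4.1.

## B Related Work

### B.1 Offline RL with Imbalanced Data

Density-ratio corrections for mixed-quality data appear in [2, 3, 4]. Finite-sample guarantees under partial coverage use value realizability together with ratio realizability or other structure [5, 6, 12]. They need only state-action coverage and no deployment, so they are not comparable with Theorem 3.2, which needs no value or ratio class. Our lower bounds hide latent states among many indistinguishable copies, a device taken from [13, 14].

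### B.2 Imitation Learning and Coverage

Foster et al. [7] prove horizon-free bounds for cloning a realizable demonstrator. Rohatgi et al. [8] allow misspecification, with an error proportional to the squared Hellinger distance from the data to the class. That error can be of constant order when the expert is a minority. Chen et al. [9] relate coverage to post-training and give estimators that cover the data-generating policy, provided a member of the class does. Here no member need cover the data. Pan et al. [15] study demonstrators who share common optimal and suboptimal components.

Assumption 2.1 is a distributional form of list-decodable learning [16]. A short list of candidate experts does not exist in general. With $d$ initial states and two equally frequent actions at each, all $2^d$ deterministic policies are possible experts. This is why we seek coverage.

### B.3 Mixture Estimation and Exploration

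The limit of (3) is the classical optimality condition of the mixture maximum-likelihood estimator [17]. Similar conditions give low-variance exploration in contextual bandits [18]. Erez et al. [19] compute such a distribution from labeled examples and then use importance weighting, which is the closest precedent for Section 3.1. Update (7) is Prod [20], and the minimax step in Theorem 3.5 follows the approach of [21] to improper hypothesis selection. To our knowledge, the construction (5)–(6), the guarantees for a hidden expert, and the exact values in Theorem 4.1 are new.

## C Additional Propositions for Section 3

For deterministic $\Pi$, a *weighted cloning oracle* takes trajectories $\tau_i$ with weights $v_i\ge0$ and maximizes $\sum_iv_i\pi(\tau_i)$ over $\Pi$.

Let $u_j(\tau)=\sum_{l\le j}\pi_l(\tau)$, where $\pi_j$ is the oracle's answer for the weights $v_i=1/(1+u_{j-1}(\tau_i))$. This is Thiele's sequential rule from approval voting. After $k$ calls, let $\hat\pi$ be the uniform mixture of $\pi_1,\dots,\pi_k$. Deploy it and solve (4) with $B=k$, which takes one more call.

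**Proposition C.1.** *Under Assumption 2.1, this procedure satisfies*
$$J(\pi^E)-\mathbb EJ(\tilde\pi)\le\frac{2(1+\log k)}{pk}+k\log|\Pi|\left(\frac2{pn}+\frac1m\right).$$

Thus $\tilde O(1/(p\epsilon))$ rounds of reweighted cloning suffice for error $\epsilon$. The next result converts any imitation learner for clean data, without restricting its policy class.

**Proposition C.2.** *Let $P^U=pP^E+(1-p)Q$. Suppose an algorithm maps $k$ expert episodes to a policy $\bar\pi$ with $\mathbb E\,\mathrm{TV}(P^{\bar\pi},P^E)\le\epsilon$. Run it on every $k$-subset of $\lceil2k/p\rceil$ additional logged episodes, and let $\Pi$ be the set of outputs. With $\ell=k\log(3e/p)$, the procedure of Theorem 3.2 satisfies*
$$J(\pi^E)-\mathbb EJ(\tilde\pi)\le2\epsilon+2e^{-k/4}+\frac\ell{pn}+2\sqrt{\frac\ell{pm}}.$$

## D Missing Proofs for Propositions and Theorems

### D.1 Proof of Theorem 3.1

The normalizing constant in (2) is at most $1+1/B$. Since $\rho_1(\pi)=1/|\Pi|$ and $\rho_{n+1}(\pi)\le1$,
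$$\sum_{i=1}^n\log\left(1+\frac{\pi(\tau_i)}{B\pi_{\rho_i}(\tau_i)}\right)\le\log|\Pi|+\frac nB.$$
The trajectory $\tau_i$ is independent of $\rho_i$, so in expectation it can be replaced by a fresh draw from $P^U$. The map $y\mapsto\log(1+a/y)$ is convex for $a\ge0$. Averaging over $i$ gives (3).

For $v=\min\{w,W\}$, we have $\log(1+w/B)\ge v/(B+v)\ge v/(B+W)$. Since $pP^E\le P^U$,
$$\mathbb E\,\mathbb E^Ev\le\frac{B+W}p\left(\frac1B+\frac{\log|\Pi|}n\right).$$
Substituting $B$ finishes the proof. □

### D.2 Proof of Theorem 3.2

**Lemma D.1.** *For any fixed $\hat\pi$, $B>0$ and $\pi\in\Pi$, the rule (4) satisfies*
$$J(\pi)-\mathbb EJ(\tilde\pi)\le\mathbb E^\pi\min\left\{1,\frac{w_\pi}{2B}\right\}+\frac{B\log|\Pi|}m.$$

*Proof.* For each $\pi'\in\Pi$, we have $\mathbb E^{\hat\pi}[w_{\pi'}R]\le J(\pi')$. Hence
$$\mathbb E\,e^{m\hat J(\pi')/B}\le(1+J(\pi')/B)^m\le e^{mJ(\pi')/B}.$$
Summing over $\Pi$ and applying Jensen's inequality gives $\mathbb E\max_{\pi'}(\hat J(\pi')-J(\pi'))\le B\log|\Pi|/m$.

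Next, $x-B\log(1+x/B)\le x\min\{1,x/(2B)\}$ for $x\ge0$. Since $R\le1$,
$$J(\pi)-\mathbb E\hat J(\pi)\le P^\pi(w_\pi=\infty)+\mathbb E^{\hat\pi}\left[w_\pi\min\left\{1,\frac{w_\pi}{2B}\right\}\right]=\mathbb E^\pi\min\left\{1,\frac{w_\pi}{2B}\right\}.$$
Add the two bounds and use $\hat J(\tilde\pi)\ge\hat J(\pi)$. □

*Proof of Theorem 3.2.* For $x\ge0$, $\min\{1,x/2\}\le\log(1+x)$. Therefore
$$\mathbb E^\pi\min\left\{1,\frac{w_\pi}{2B}\right\}\le\Delta_p(\pi)+\frac1p\,\mathbb E_{P^U}\log\left(1+\frac{w_\pi}B\right).$$
By Lemma D.1 and (3), the expected loss is at most
$$\Delta_p(\pi)+\frac{\log|\Pi|}{pn}+\frac1{pB}+\frac{B\log|\Pi|}m.$$
The stated $B$ balances the last two terms. □

### D.3 Proof of Theorem 3.4

**Lemma D.2.** *In update (7), let $G_{i,\pi},C_{i,\pi}\in[0,B]$ be the gain and cost in round $i$. Suppose $\mathbb E\sum_\pi\rho_i(\pi)(G_{i,\pi}-C_{i,\pi})\le0$ for each $i$. Then, for every $\pi\in\Pi$,*
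$$\frac1n\sum_{i=1}^n\mathbb E\big[(1-\eta)G_{i,\pi}-(1+\eta)C_{i,\pi}\big]\le\frac{B\log|\Pi|}{\eta n}.$$

*Proof.* Put $x_{i,\pi}=\eta(G_{i,\pi}-C_{i,\pi})/B\in[-1/2,1/2]$. The logarithm of the normalizing constant is at most $\sum_\pi\rho_i(\pi)x_{i,\pi}$, which has nonpositive mean. Thus $\rho_{n+1}(\pi)\le1$ implies
$$\sum_i\mathbb E\log(1+x_{i,\pi})\le\log|\Pi|.$$
Now use $\log(1+x)\ge x-x^2$ and $(G-C)^2\le B(G+C)$. □

**Lemma D.3.** *At every history with $\rho(h)>0$, construction (5) has the following properties.*

1. *$z(h,a)\ge z(h)$ whenever $q(a\mid h)>0$.*
2. *Every kept action satisfies $\pi_{\rho,\kappa}(a\mid h)^{-\kappa}\le z(h,a)/z(h)$.*
3. *For every action $a$, with terms of zero mass read as zero,*
$$q(a\mid h)z(h,a)-z(h)\le p_\kappa\sum_bq(b\mid h)\big(z(h,b)-z(h)\big).$$

*Proof.* Write $z=z(h)$ and $c=c(h)$. The kept actions are those with $Bq_k/z>c$, so they are the first $j$ in sorted order for some $j\ge0$.

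If $j\ge1$, then $\min\{j^{\kappa-1},Bq_j/z\}\le c<Bq_j/z$, which forces $c\ge j^{\kappa-1}\ge1$. This proves property 1 for kept actions. The other actions have $z(h,a)=B\ge z$.

By the power mean inequality,
$$\Big(\sum_{k\le j}q_k^{1/\kappa}\Big)^\kappa\le j^{\kappa-1}\sum_{k\le j}q_k\le c.$$
A kept action therefore has $\pi_{\rho,\kappa}(a\mid h)^{-\kappa}\le c/q(a\mid h)$, which is property 2.

For property 3, we first show that every integer $k\ge1$ satisfies
$$k^{\kappa-1}(1-kp_\kappa)\le1-p_\kappa.\tag{8}$$
Equality holds at $k=1$ and, by the definition of $p_\kappa$, at $k=2$. The left side is log-concave in real $k>0$ wherever it is positive. It therefore cannot exceed this common value for $k\ge2$.

Now let $k$ attain the maximum in (5), so that $c\le k^{\kappa-1}$ and $c\le Bq_k/z$. Every action satisfies $q(a\mid h)z(h,a)\le zc$, and the first $k$ actions attain equality. Hence
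$$q(a\mid h)z(h,a)-p_\kappa\sum_bq(b\mid h)z(h,b)\le zc(1-kp_\kappa)\le z(1-p_\kappa).$$
The last step is immediate if $kp_\kappa\ge1$ and follows from (8) otherwise. Rearranging gives property 3. □

*Proof of Theorem 3.4.* The gains and costs in (6) lie in $[0,B]$. We first check the remaining hypothesis of Lemma D.2 on every trajectory.

Fix $\rho$ and $\tau$. Let $F_1=1$ and $F_{t+1}=\rho(h_t)q(a_t\mid h_t)z(h_t,a_t)$, read as zero once the mass vanishes. Then $F_t=\rho(h_t)z(h_t)$ for $t\le H$, and $F_{H+1}=\sum_\pi\rho(\pi)G_\pi(\tau)$. Also,
$$Z_\pi(\tau)-1=\sum_{t=1}^H\mathbf 1\{\pi\text{ is consistent with }h_t\}\big(z(h_t,\pi(h_t))-z(h_t)\big).\tag{9}$$
Multiply property 3 at $(h_t,a_t)$ by $\rho(h_t)$ and sum over $t$. By (9),
$$F_{H+1}-1\le p_\kappa\sum_\pi\rho(\pi)\big(Z_\pi(\tau)-1\big).$$
This says that $\sum_\pi\rho(\pi)(G_\pi(\tau)-C_\pi(\tau))\le0$.

Next we evaluate the expert's gain and cost. Let $X(\rho)=\mathbb E^EZ_{\pi^E}$. Assumption 2.1 gives
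$$\mathbb E_{P^U}G_{\pi^E}\ge pX(\rho).$$
If $\pi^E$ is consistent with $h$, it takes the actions in $h$ with probability one. Assumption 2.2 then gives $P^U(h)\le P^E(h)$. The increments in (9) are nonnegative by property 1, so $\mathbb E_{P^U}Z_{\pi^E}\le X(\rho)$. Therefore
$$\mathbb E_{P^U}C_{\pi^E}\le1-p_\kappa+p_\kappa X(\rho).$$
With $\bar X=\mathbb EX(\rho_I)$, Lemma D.2 yields
$$(1-\eta)p\bar X-(1+\eta)(1-p_\kappa+p_\kappa\bar X)\le\frac{B\log|\Pi|}{\eta n}.\tag{10}$$

Finally, consider an expert trajectory with $Z_{\pi^E}<B$. By property 1, all its actions are kept. Multiplying property 2 over the steps gives $w^\kappa\le Z_{\pi^E}$. Thus $\min\{w,W\}^\kappa\le Z_{\pi^E}$ on every expert trajectory. Solving (10) for $\bar X$ proves the theorem. □

### D.4 Proof of Theorem 3.5

Fix $\rho$ with full support and an initial state $s$. Write $P_s^\pi$ for the trajectory law given $s_1=s$. The set $\mathcal P_s$ of these laws, over all policies, is convex, compact and known to the learner. The biaffine function
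$$\sum_\pi\rho(\pi)\langle\phi_\pi,\ p'P^\pi_s-\nu\rangle$$
has a saddle point $(\nu_s,(\phi_{s,\pi})_\pi)$, where $\nu\in\mathcal P_s$ minimizes and the functions $\phi_\pi$, with values in $[0,1]$, maximize. Let $\hat\pi_\rho$ be a policy with law $\nu_s$ from each $s$. Run (7) with $B=1$ and
$$G_\pi(\tau)=\phi_{s_1,\pi}(\tau),\qquad C_\pi(\tau)=\langle\phi_{s_1,\pi},\nu_{s_1}\rangle.$$
Output $\hat\pi=\hat\pi_{\rho_I}$ for a uniform index $I$.

By Assumption 2.2, $P^U_s=pP^E_s+(1-p)P^\beta_s$ belongs to $\mathcal P_s$. Optimality of $\nu_s$ gives $\sum_\pi\rho(\pi)\langle\phi_{s,\pi},P^U_s-\nu_s\rangle\le0$, so Lemma D.2 applies. Given $s_1=s$, the mean of $(1-\eta)G_{\pi^E}-(1+\eta)C_{\pi^E}$ is at least
$$(1+\eta)\langle\phi_{s,\pi^E},\ p'P^E_s-\nu_s\rangle=(1+\eta)\sum_\tau\big(p'P^E_s(\tau)-\nu_s(\tau)\big)_+.$$
The equality holds because $\phi_{s,\pi^E}$ is a maximizer and $\rho(\pi^E)>0$. Averaging over $s$ and applying Lemma D.2 proves the first claim. The second follows because $p'P^E-P^{\hat\pi}\ge(p'-1/W)P^E$ on $\{w\ge W\}$. □

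### D.5 Proof of Theorem 4.1

We begin with two lemmas. Consider a family of layered MDPs, indexed by $\omega$, on a common finite set of *latent* states. Each latent state has a *label*, which determines its layer and its action set. Policies in $\Pi$ read only labels, while $\beta$ may read the latent state.

Replace each latent state by $M$ identical copies, with every entry into it choosing a uniform copy. Number all the copies that share a label by a uniformly random bijection, independently across labels. The learner observes a state as its label and its number.

**Lemma D.4.** *In any experiment with $T$ episodes, possibly adaptive, the joint law of $\omega$, the latent states and the observations is within total variation $2T^2H/M$ of the law in which all numbers are independent uniform noise.*

*Proof.* Until some copy is drawn twice, each new number is uniform over the unused numbers of its label, whatever the latent states are. At each of the $TH$ steps, a repeat has probability at most $T/M$. The uniform law on the unused numbers is within $T/M$ of the uniform law on all numbers. Couple the two experiments step by step. □

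A worst case is at least an average over $\omega$ and the bijections. For bounded losses, we may therefore let $M\to\infty$ and treat the numbers as noise. We count the fresh test episode among the $T$ episodes.

**Lemma D.5.** *Let $Y\ge0$ have mean $y>0$. If $\kappa\ge1$ and $W\ge2/y$, then $\mathbb E[\min\{1/Y,W\}^\kappa]\ge y^{-\kappa}$.*

*Proof.* The tangent $y^{-\kappa}(1+\kappa-\kappa Y/y)$ is at most $Y^{-\kappa}$ by convexity. It is also at most $(1+\kappa)y^{-\kappa}\le(2/y)^\kappa\le W^\kappa$. Take expectations. □

**Upper bounds.** Let $|\Pi|\le N$ and $W=N/\delta$. Mix the learned policy with the uniform mixture over $\Pi$, giving the latter weight $\delta$. The new ratio is at most $\min\{w,W\}/(1-\delta)$. Let $n\to\infty$ and then $\eta,\delta\to0$ in Theorems 3.1 and 3.4. This gives
$$\mathfrak M_1(p)\le\frac1p,\qquad \mathfrak M^{\rm det}_\kappa(p)\le\frac{1-p_\kappa}{p-p_\kappa}\quad\text{for }p>p_\kappa.$$
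If $p>1/2$, then for all $\kappa'\ge\kappa$ Jensen's inequality gives
$$\mathfrak M^{\rm det}_\kappa(p)\le\mathfrak M^{\rm det}_{\kappa'}(p)^{\kappa/\kappa'}\le(p-1/2)^{-\kappa/\kappa'}.$$
The right side tends to 1 as $\kappa'\to\infty$. The matching lower bound holds because $w\ge1$ for a deterministic expert.

**Deterministic lower bound.** Let $p\le1/2$ and $\theta=1/(2-2p)\in(1/2,1]$. The class consists of the $2^H$ fixed binary action sequences. The expert is a uniformly random sequence $\omega$.

Each layer has three latent states $\mathsf A,\mathsf B,\mathsf O$ with a common label. It also has a terminal state with its own label and a single action, which leads to the next terminal state. To *start a layer* means to enter $\mathsf A$ with probability $\theta$ and $\mathsf B$ otherwise. An episode begins by starting layer 1. In layer $t$, the rules are as follows.

| State | Action of $\beta$ | Effect of $\omega_t$ | Effect of $1-\omega_t$ |
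|---|---|---|---|
| $\mathsf A$ | $1-\omega_t$ | terminate | drift |
| $\mathsf B$ | $\omega_t$ | start layer $t+1$ | drift |
| $\mathsf O$ | uniform | drift | drift |

To *drift* means to enter the next $\mathsf O$ with probability $2(1-\theta)$ and to terminate otherwise. The episode ends after the action in layer $H$.

An episode starts layer $t$ only by passing through $\mathsf B$ in every earlier layer, where $\beta$ and the expert agree. Given that it starts layer $t$, a logged episode is therefore an expert episode with probability exactly $p$. Its next visible outcome has the following law.

| Action | Continue | Terminate |
|---|---|---|
| $\omega_t$ | $1-\theta$ | $\theta p$ |
| $1-\omega_t$ | $1-\theta$ | $\theta-1/2$ |

Here we used $\theta(1-p)=1/2$, which also shows that the two rows are equal. State $\mathsf O$ produces the same law. Hence the logged labels and actions are independent of $\omega$.

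A fresh expert episode makes $\min\{\Gamma,H\}$ binary decisions, where $P(\Gamma=j)=\theta(1-\theta)^{j-1}$ and $\Gamma$ is independent of $\omega$. Fix the learned policy and the state numbers, and condition on $j$ decisions. The probabilities that the policy assigns to the $2^j$ action sequences sum to one, and $\omega_{1:j}$ is uniform. Thus $1/w$ has conditional mean $2^{-j}$.

Apply Lemma D.5 with $W=2^{H+1}$, and then Lemma D.4. For every $n$, the minimax value over classes of size $2^H$ is at least $\mathbb E\,2^{\kappa\min\{\Gamma,H\}}$. As $H\to\infty$, this increases to
$$\sum_{j\ge1}\theta(1-\theta)^{j-1}2^{\kappa j}.$$
The series converges exactly when $(1-\theta)2^\kappa<1$, which is equivalent to $p>p_\kappa$. Its sum is then
$$\frac{\theta2^\kappa}{1-(1-\theta)2^\kappa}=\frac{2^{\kappa-1}}{p(2^\kappa-1)-(2^{\kappa-1}-1)}=\frac{1-p_\kappa}{p-p_\kappa}.$$

**Stochastic lower bound.** Let $H=2$, let $A$ be a large integer, and put $K=1+\lfloor A(1-p)/p\rfloor$. The first latent state is a uniform $j\in\{1,\dots,A\}$, and all these states share one label. There are $A$ actions. Action $j$ leads to a second state with $K$ actions, and every other action terminates.

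The class has $K$ policies. Each acts uniformly at the first step and takes a fixed action at the second state. The expert's second action $\omega$ is uniform on $\{1,\dots,K\}$.

The policy $\beta$ plays $j$ first. The data then reach the second state with probability $p/A+1-p$, of which the expert contributes $p/A$. By the choice of $K$, the expert's share is at most $1/K$. So $\beta$ can choose its second action to make the logged second action uniform. The logged labels and actions are then independent of $\omega$.

A fresh expert episode reaches the second state with probability $1/A$. Its first action is uniform whether or not this happens. Thus $1/w$ has conditional mean $1/K$ on this event and 1 on its complement. Lemmas D.4 and D.5, with $W=2K$, give
$$\mathfrak M_\kappa(p)\ge1+\frac{K^\kappa-1}A.$$
As $A\to\infty$, this tends to $1/p$ for $\kappa=1$ and to infinity for $\kappa>1$. □

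### D.6 Proof of Corollary 4.2

Suppose $\mathbb E\,\mathbb E^E[w^\kappa]\le\Lambda$. Markov's inequality gives the tail bound $\Lambda W^{-\kappa}$. Since $\mathbb E^E[R/w]\le J(\hat\pi)$, Hölder's inequality gives
$$J(\pi^E)\le\big(\mathbb EJ(\hat\pi)\big)^{\kappa/(\kappa+1)}\Lambda^{1/(\kappa+1)}.$$
Theorem 4.1 provides a finite $\Lambda$ at $\kappa=1$ in general, and at every $1\le\kappa<\kappa^*$ for deterministic classes. This proves that the stated guarantees are achievable.

Conversely, in each construction of Appendix D.5, let $\mathcal E$ be the event that the expert reaches the last decision. Put $J_0=P^E(\mathcal E)$ and $y_0=\mathbb E\,\mathbb E^E[1/w\mid\mathcal E]$. As $M\to\infty$, the pair $(J_0,y_0)$ is $(2^{-\kappa^*(H-1)},2^{-H})$ in the first construction and $(1/A,1/K)$ in the second. In both, $y_0=\Theta(J_0^{1/\kappa^*})$ for fixed $p$.

Markov's inequality for $1/w$ gives $\mathbb EP^E(w\ge1/(2y_0))\ge J_0/2$. Now let $R$ be the indicator of the trajectories in $\mathcal E$ that have positive probability under the expert. Then $J(\pi^E)=J_0$ and $\mathbb EJ(\hat\pi)=J_0y_0$. Intermediate values of $W$ and $J$ follow by monotonicity and by scaling $R$. □

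### D.7 Proof of Theorem 4.3

In both parts there are $d$ contexts. The class consists of the maps $\omega:\{1,\dots,d\}\to\{1,\dots,K\}$, and the expert is uniform in it.

**Part 1.** Let $K=\lfloor1/p\rfloor\ge3$ and $\epsilon=\frac18\min\{1,\sqrt{dK/m}\}$. The latent state is $(i,j)$, with label $i$. The context $i$ is uniform, and $j$ is uniform among the actions other than $\omega_i$. Returns are Bernoulli, with mean $1/2+\epsilon$ for actions $\omega_i$ and $j$, and mean $1/2$ otherwise.

The policy $\beta$ plays $\omega_i$ with probability $(1/K-p)/(1-p)$ and plays $j$ otherwise. Every logged action is then uniform, and its return has mean $1/2+\epsilon$. By Lemma D.4, we may treat the logs as independent of $\omega$. During deployment, action $\omega_i$ has mean $1/2+\epsilon$ and every other action has mean $\mu=1/2+\epsilon/(K-1)$. A wrong action costs at least $\epsilon/2$.

The rest is the bandit argument of [22]. Fix $i$ and the other coordinates of $\omega$. Let $P_a$ be the law of the experiment when $\omega_i=a$. Let $P_0$ be the law with the same logs, in which all deployed actions in context $i$ have mean $\mu$. If $N_a$ counts the plays of $a$ in context $i$, then
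$$\mathrm{KL}(P_0\|P_a)\le\frac{\epsilon^2}{1/4-\epsilon^2}\,\mathbb E_0N_a\le5\epsilon^2\,\mathbb E_0N_a,\qquad\sum_a\mathbb E_0N_a=\frac md.$$
The divergence averaged over $a$ is at most $5/64$. By Pinsker's and Jensen's inequalities, the output chooses $\omega_i$ with probability at most $1/K+\sqrt{5/128}<2/3$. The expected loss is therefore at least $\epsilon/6$. Replacing the resulting constant $1/48$ by $1/50$ absorbs the error in Lemma D.4.

**Part 2.** Let $K=2m+2$. Give each context probability $\xi=\min\{1/d,1/(2pn)\}$, and put the remaining mass on a state with return zero. In context $i$, action $\omega_i$ returns 1 and all other actions return 0. The policy $\beta$ plays an additional null action.

With probability at least $1-np\xi\ge1/2$, no expert episode in the logs has context $i$. On this event, $\omega_i$ is uniform given the logs, and deployment returns zero in that context until $\omega_i$ is tried. The at most $m$ trials and the final action include $\omega_i$ with probability at most $(m+1)/K=1/2$. The expected loss is thus at least $d\xi/4\ge\frac18\min\{1,d/(pn)\}$. □

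### D.8 Proofs of Propositions C.1 and C.2

*Proof of Proposition C.1.* For each trajectory, $\sum_{j\le k}\pi_j(\tau)/(1+u_{j-1}(\tau))$ is a harmonic sum with at most $k$ terms. Let $g(\tau)=\pi^E(\tau)/(1+u_k(\tau))$. Since $u_{j-1}\le u_k$ and each $\pi_j$ is optimal,
$$k\sum_ig(\tau_i)\le\sum_{j\le k}\sum_i\frac{\pi_j(\tau_i)}{1+u_{j-1}(\tau_i)}\le n(1+\log k).$$
The function $g$ belongs to a fixed set of at most $|\Pi|^k$ functions with values in $[0,1]$. Each such function $f$ satisfies $\mathbb E_{P^U}e^{-f}\le e^{-\mathbb E_{P^U}f/2}$. Summing over the set and applying Jensen's inequality gives
$$\mathbb E\Big[\frac n2\,\mathbb E_{P^U}g-\sum_ig(\tau_i)\Big]\le k\log|\Pi|.$$
Therefore
$$\mathbb E\,\mathbb E^E\frac1{1+u_k}\le\frac2p\left(\frac{1+\log k}k+\frac{k\log|\Pi|}n\right).$$
On expert trajectories $w=k/u_k$, so $\min\{1,w/(2k)\}\le1/(1+u_k)$. Apply Lemma D.1 with $B=k$. □

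*Proof of Proposition C.2.* There are at most $(3e/p)^k$ subsets, so $\log|\Pi|\le\ell$. By the Chernoff bound, at least $k$ of the additional episodes come from the expert, except with probability $e^{-k/4}$. On that event, the first $k$ of them are independent draws from $P^E$. Hence
$$\mathbb E\min_{\pi\in\Pi}\mathrm{TV}(P^\pi,P^E)\le\epsilon+e^{-k/4}.$$
For each $\pi$, both $J(\pi^E)-J(\pi)$ and $\Delta_p(\pi)$ are at most $\mathrm{TV}(P^\pi,P^E)$. Condition on $\Pi$ and apply Theorem 3.2 to the minimizer. □
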